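\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Dividend Problem:\\ Extremal Models with a Given Diffusion Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large and how small the optimal dividend value can be among all Cram\'er--Lundberg models with drift $\mu>0$ and variance $\sigma^2$ per unit time. The worst case changes its form with $\rho=\mu^2/(\delta\sigma^2)$, in which $\delta$ is the discount rate. If $\rho\le1$, then every such model is worth strictly more than its diffusion approximation, at every level of surplus, and the approximation is the exact infimum. This fails for $\rho>1.079\ldots$. If $\rho\ge2.282\ldots$ and the surplus is at least an explicit level $L$, then there is a unique worst model. Its claims are truncated exponential, and every barrier in $[0,L]$ is optimal for it. The constant $2.282\ldots$ is sharp. We also find a best model for all $\rho$. We do not determine the worst case between the two regimes.

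\medskip
{\bf Keywords}: Optimal dividends, Cram\'er--Lundberg model, diffusion approximation, moment bounds, extremal distribution.

\medskip
{\bf AMS 2020 Subject Classification}: 91G05, 93E20, 60E15, 45J05.
\end{abstract}

\section{Introduction}

The diffusion approximation of the classical risk model retains two numbers, the drift $\mu$ and the variance $\sigma^2$. It therefore assigns one optimal dividend value $V_D$ to an infinite-dimensional family of insurers, each of which has its own true value $V$. In this paper, we study the range of $V$ over that family. In particular, we ask whether $V_D$ is ever a lower bound for the whole family and, when it is not, which claim distribution is the worst.

The closest work is that of Cohen and Young \cite{CY}. They fix a claim distribution, multiply the claim rate by $n$, and divide the claims by $\sqrt n$, while holding $\mu$ and $\sigma^2$ constant. B\"auerle \cite{B} had proved convergence of the values under this scaling for bounded dividend rates, and Gerber, Shiu, and Smith \cite{GSS} discuss related approximations. Under exponential moment conditions, Cohen and Young show that
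\[
V_D-\frac{q}{\sqrt n}\le V_n\le V_D+\frac{p}{\sqrt n}
\]
for large $n$, with positive constants $p$ and $q$ that depend on the claim distribution. Their result describes one curve in the family near its limit. Our bounds apply to the entire family and require only a finite second moment. With $\rho=\mu^2/(\delta\sigma^2)$, they are as follows.

\begin{itemize}
\item For every $\rho$ and every surplus, claims of constant size maximize $V$ (Theorem \ref{thm:up}).
\item If $\rho\le1$, then $V>V_D$ everywhere (Theorem \ref{thm:low}). Thus, one may take $q=0$ for all $n>0$. This case includes the numerical example in \cite{CY}. The conclusion is false if $\rho>\rho_1=1.079\ldots$.
\item If $\rho\ge\rho_2=2.282\ldots$, then $V(x)\ge x-L+\mu/\delta$ for all $x\ge L$, in which $L$ is explicit, and equality holds only for one model with truncated exponential claims (Theorem \ref{thm:high}). The conclusion is false if $\rho<\rho_2$. As $\delta\to0$, the largest amount by which $V_D$ overstates $V$ on $[L,\infty)$ is asymptotic to $(3\mu\sigma^2/\delta^2)^{1/3}$.
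\end{itemize}

For the probability of ruin, the analogous question is Schmitter's problem; see Brockett, Goovaerts, and Taylor \cite{BGT} and Kaas \cite{K}, who showed that two-point laws need not be extremal. H\"urlimann \cite{H} surveys moment bounds in risk theory. We know of no earlier solution of such a problem for the optimal dividend value with a fixed claim law. Here, the quantity to be minimized is itself a supremum over band strategies, and the minimizer that we find has no atoms. It makes the insurer indifferent among a continuum of barriers, much as the worst demand makes a seller indifferent among prices in Carrasco et al.\ \cite{C}.

Pointwise comparison of generators, as in \cite{CY} or Bergenthum and R\"uschendorf \cite{BR}, does not give $V>V_D$, because $V_D$ is generally not a subsolution; see Remark \ref{rem:sub}. Instead, we integrate the variational inequality for $V$ against a weight. This is weak duality in the linear programming approach to singular control; see Taksar \cite{T}. The work lies in finding weights that serve for all claim distributions at once.

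Section \ref{sec:model} describes the model and derives the integrated inequality. Section \ref{sec:ext} proves the three theorems and ends with an example. Appendix \ref{app} contains an estimate that involves only the diffusion.

\section{Classical risk model and a duality identity}\label{sec:model}

\subsection{Models with a given diffusion approximation}

A {\it model} consists of a premium rate $c$, a Poisson claim rate $\lambda>0$, and the distribution $F_Y$ of the independent, positive claims $Y_1,Y_2,\ldots$. Given cumulative dividends $D$, the surplus is $X_t=x+ct-\sum_{i=1}^{N_t}Y_i-D_t$, and $\tau$ is the first time it is negative. The value function is
\[
V(x)=\sup_D\E\int_0^\tau e^{-\delta t}\,dD_t,\qquad x\ge0,
\]
in which $D$ ranges over non-decreasing, predictable processes whose payments never exceed the current surplus. The insurer knows the model, and the model does not change over time.

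Fix $\mu,\sigma,\delta>0$, and let $\mM$ be the set of models with
\[
c-\lambda\E Y=\mu,\qquad \lambda\E(Y^2)=\sigma^2.
\]
All of them have the diffusion approximation $x+\mu t+\sigma B_t$. The ratio $\rho=\mu^2/(\delta\sigma^2)$ does not depend on the units of time and money, so we may choose those units as we please.

We recall the solution of the diffusion problem from Gerber and Shiu \cite{GS}. Let $\gamma_1>0>-\gamma_2$ be the roots of $\frac12\sigma^2s^2+\mu s=\delta$. The optimal barrier is
\[
b_D=\frac{2}{\gamma_1+\gamma_2}\ln\frac{\gamma_2}{\gamma_1}.
\]
On $[0,b_D]$, the value function satisfies
\begin{equation}\label{eq:VD}
\tfrac12\sigma^2V_D''+\mu V_D'=\delta V_D,\qquad V_D(0)=0,\quad V_D'(b_D)=1,\quad V_D''(b_D)=0,
\end{equation}
and $V_D(x)=x-b_D+\mu/\delta$ for $x\ge b_D$.

\subsection{Results from Azcue and Muler \cite{AM}}

Define
\[
\mL v(x)=cv'(x)-(\lambda+\delta)v(x)+\lambda\int_{(0,x]}v(x-y)\,dF_Y(y).
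\]
We use three standard facts; see Azcue and Muler \cite{AM} and Schmidli \cite[Section 2.4]{S}.

\begin{enumerate}
\item[(F1)] $V$ is locally Lipschitz on $\R^+$, and $V'\ge1$ and $\mL V\le0$ almost everywhere.
\item[(F2)] If $v\in\mathcal C^1(\R^+)$ is non-negative, $v(x)-x$ is bounded, $v'\ge1$, and $\mL v\le0$, then $V\le v$.
\item[(F3)] $V(x)\ge x+c/(\lambda+\delta)$.
\end{enumerate}

The inequality $\mL V\le0$ follows, at each point of differentiability, by withholding dividends until the first claim or time $h$ and letting $h\to0$. Fact (F2) is contained in Proposition 5.1 of \cite{AM}. The right side of (F3) is the payoff of the barrier at $0$.

\subsection{Integrating the variational inequality}

Let $\Lambda(z)=\lambda\mathbb P(Y>z)$ and $T(z)=\int_z^\infty\Lambda$. A model in $\mM$ is determined by $T$, and
\begin{equation}\label{eq:mom}
c=\mu+T(0),\qquad \int_0^\infty T(z)\,dz=\int_0^\infty z\Lambda(z)\,dz=\frac{\sigma^2}{2}.
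\end{equation}
For a locally Lipschitz function $v$, write $H(x)=v(x)-x$. The measures $dv$ and $dH$ on $[0,\infty)$ always include the atom $v(0)$ at the origin.

\begin{lemma}\label{lem:dual}
Wherever $v$ is differentiable,
\begin{align}
\mL v(x)&=cv'(x)-\int_{[0,x]}\big(\delta+\Lambda(x-t)\big)\,dv(t)\label{eq:L1}\\
&=\mu-\delta x+T(x)+cH'(x)-\int_{[0,x]}\big(\delta+\Lambda(x-t)\big)\,dH(t).\label{eq:L2}
\end{align}
If $m$ is Lipschitz on $[0,\xi]$ with $m(0)=0$, then
\begin{equation}\label{eq:dual}
\int_0^\xi m\,\mL v\,dx=\int_0^\xi m(x)\big(\mu-\delta x+T(x)\big)\,dx+\int_{[0,\xi]}\phi\,dH,
\end{equation}
in which
\begin{equation}\label{eq:phi}
\phi(t)=c\,m(t)-\int_0^{\xi-t}m(t+z)\big(\delta+\Lambda(z)\big)\,dz.
\end{equation}
\end{lemma}

\begin{proof}
Take expectations in
\[
v(x)-v(x-Y)1_{\{Y\le x\}}=\int_{[0,x]}1_{\{Y>x-t\}}\,dv(t)
\]
to obtain \eqref{eq:L1}. Substituting $dv=dt+dH$ gives \eqref{eq:L2}. Fubini's theorem then gives \eqref{eq:dual}; the atom of $dH$ does not contribute to $\int cm\,dH$ because $m(0)=0$.
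\end{proof}

When $v=V$ and $m\ge0$, fact (F1) says that the left side of \eqref{eq:dual} is non-positive and that $dH$ is a non-negative measure.

\section{Extremal analysis}\label{sec:ext}

\subsection{The largest value}

The upper bound rests on the inequality $(y-K)_+\le y^2/(4K)$, familiar from the moment bounds of Scarf \cite{Sc} and Bowers \cite{Bo}.

\begin{thm}\label{thm:up}
Let $K=\big(\mu+\sqrt{\mu^2+\delta\sigma^2}\,\big)/(2\delta)$. For all $x\ge0$, we have $\max_{\mM}V(x)=x+K$, and claims of constant size $2K$ attain the maximum.
\end{thm}

\begin{proof}
For $v(x)=x+K$, equation \eqref{eq:L2} gives
\[
\mL v(x)=\mu-\delta(x+K)+\lambda\E\big[(Y-x-K)1_{\{Y>x\}}\big]\le\mu-\delta K+\frac{\sigma^2}{4K}=0.
\]
Hence, $V\le v$ by (F2). If $Y=2K$, then $\lambda=\sigma^2/(4K^2)$ and $c=\mu+2K\lambda=K(\lambda+\delta)$, so $V\ge v$ by (F3).
\end{proof}

\subsection{The diffusion as the worst case when $\rho\le1$}\label{sec:low}

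In this section, we choose units so that $\delta=1$ and $\sigma^2=2$, and we write $b=b_D$. Then, $\mu=\sqrt{2\rho}$, and $T$ is the density of a positive random variable $Z$ by \eqref{eq:mom}. If $\mu=2\sinh\eta$, then $\gamma_2=1/\gamma_1=e^\eta$ and $b=2\eta/\cosh\eta$. It follows that $b<\mu$ and that $b$ increases with $\mu$ on $(0,\sqrt2\,]$. In that range, $b<1.08$ and $\gamma_2<2$.

Define
\[
w(x)=\frac{e^{\gamma_2x}-e^{-\gamma_1x}}{\gamma_1+\gamma_2},\qquad \bar w(x)=\int_0^xw.
\]
Both $w$ and $1+\bar w$ solve $y''=\mu y'+y$, with $w(0)=0$ and $w'(0)=1$. Therefore, the Taylor coefficients of $w$ are polynomials in $\mu$ with non-negative coefficients. By \eqref{eq:VD}, the function $u\mapsto V_D'(b-u)$ solves the same equation with the initial data of $1+\bar w$. Hence,
\[
g(t):=V_D'(t)-1=\bar w(b-t),\qquad 0\le t\le b.
\]
In particular, $g$ is convex and strictly decreasing, and $g(b)=0$. For $0<z\le b$, set
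\[
N_z(t)=w'(t_z+z)-w'(t_z),\qquad t_z=\min(t,b-z).
\]
The function $N_z$ is non-negative and non-decreasing on $[0,b]$. We prove the following estimate in Appendix \ref{app}.

\begin{lemma}\label{lem:key}
If $\rho\le1$, then $\int_0^bN_z(t)g(t)\,dt<w(z)$ for all $0<z\le b$.
\end{lemma}

\begin{proposition}\label{prop:low}
If $\rho\le1$, then $V>V_D$ on $\R^+$ for every model in $\mM$.
\end{proposition}

\begin{proof}
Let $\Delta=V-V_D$. By (F3) and (F1), $\Delta(0)>0$, and $\Delta$ is non-decreasing on $[b,\infty)$. If the claim fails, then $\Delta$ attains its minimum at some $x_0\in(0,b]$, with $\Delta(x_0)\le0$.

First, we choose the weight. Define
\[
m(x)=\begin{cases}w(x),&0\le x\le x_0,\\ \beta\big(1+\frac12(b-x)^2\big),&x_0<x\le b,\end{cases}
\qquad \beta=\frac{w(x_0)}{1+\frac12(b-x_0)^2}.
\]
Set $m'(x_0)=w'(x_0)$, and set $m'=0$ on $(b,\infty)$. If $x_0=b$, all statements about $(x_0,b]$ below are to be omitted. Let
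\[
\phi_0(t)=\mu m(t)-m'(t)-\int_t^bm.
\]
On $[0,x_0]$, this function equals the constant $-1-\int_0^bm$. On $(x_0,b]$, we have $\phi_0'(t)=\beta(b-t)\big(\frac12(b-t)-\mu\big)\le0$ and $\phi_0(b)=\mu\beta$. Multiply the equation in \eqref{eq:VD} by $m$ and integrate by parts, using $m(0)=g(b)=0$, to get
\begin{equation}\label{eq:brown}
\int_0^bm(x)(\mu-x)\,dx+\int_0^b\phi_0\,g\,dt=0.
\end{equation}
Also, integration by parts in \eqref{eq:phi}, with $\xi=b$, gives
\begin{equation}\label{eq:phiZ}
\phi(t)=\phi_0(t)+m(b)T(b-t)+\E\big[m'(t)-m'(t+Z)\big].
\end{equation}

Second, we replace $\phi$ by a piecewise monotone minorant. For $z>0$, define
\[
\chi_z(t)=\begin{cases}-N_z(t),&0\le t\le x_0,\ z\le x_0,\\ 1,&0\le t\le x_0,\ z>x_0,\\ -\beta\min(z,b-x_0),&x_0<t\le b.\end{cases}
\]
Then, $m'(t)-m'(t+z)\ge\chi_z(t)$. Indeed, the left side equals $-N_z(t)$ if $t+z\le x_0$; it is at least $w'(t)\ge1$ if $t\le x_0<t+z$; and it equals $-\beta\min(z,b-t)$ if $t>x_0$. Thus, $\phi\ge\psi:=\phi_0+\E\chi_Z$ by \eqref{eq:phiZ}. Apply \eqref{eq:dual} to $V$, for which $dH=g\,dt+d\Delta\ge0$, and subtract \eqref{eq:brown}. The result is
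\begin{equation}\label{eq:contra}
0\ge\E R(Z)+\int_{[0,b]}\psi\,d\Delta,\qquad R(z):=m(z)1_{\{z\le b\}}+\int_0^b\chi_z\,g\,dt,
\end{equation}
in which $d\Delta$ includes the atom $\Delta(0)$ at the origin.

Third, we show that $\int\psi\,d\Delta\ge0$. The function $\psi$ is continuous and non-increasing on each of $[0,x_0]$ and $(x_0,b]$. Moreover, $\psi(0)\le-\int_0^bm<0$, and $\psi(b)\ge\beta(\mu-b)>0$ if $x_0<b$. Let $\tilde\Delta=\Delta-\Delta(x_0)$, which is non-negative and vanishes at $x_0$. Integration by parts yields
\begin{align*}
\int_{[0,x_0]}\psi\,d\Delta&=\psi(0)\Delta(x_0)-\int_{(0,x_0)}\tilde\Delta\,d\psi\ge0,\\
\int_{(x_0,b]}\psi\,d\Delta&=\psi(b)\tilde\Delta(b)-\int_{(x_0,b)}\tilde\Delta\,d\psi\ge0.
\end{align*}

Finally, we show that $R(z)>0$ for all $z>0$, which contradicts \eqref{eq:contra}. Suppose $z\le x_0$. For $t>x_0$, the interval $[t_z,t_z+z]$ meets $[x_0,b]$ in a set of length at least $\min(z,b-x_0)$, and $w''\ge w\ge\beta$ on $[x_0,b]$. Hence, $\chi_z\ge-N_z$ on all of $[0,b]$, and $R(z)>0$ by Lemma \ref{lem:key}.

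Suppose instead that $z>x_0$, and let $u=b-x_0$. Because $g$ is strictly decreasing and convex, with $g(b)=0$,
\[
R(z)\ge\int_0^{x_0}g-\beta u\int_{x_0}^bg>g(x_0)\Big(x_0-\tfrac12\beta u^2\Big).
\]
Now, $\beta\le w(x_0)\le x_0e^{\gamma_2x_0}\le x_0e^{2(b-u)}$, so $\beta u^2\le x_0e^{2b-2}<2x_0$. Thus, $R(z)>0$ in this case, too.
\end{proof}

Next, we show that the condition $\rho\le1$ cannot be relaxed by much. The equation
\begin{equation}\label{eq:rbar}
\ln r=\frac{(r+1)(r^2+1)}{r^3-1}=1+\frac{r^2+r+2}{r^3-1}
\end{equation}
has a unique root $\bar r=3.902\ldots$ in $(1,\infty)$, because its right side decreases from $\infty$ to $1$. Define
\[
\rho_1=\frac{(\bar r-1)^2}{2\bar r}=1.079\ldots.
\]

\begin{proposition}\label{prop:lowfail}
If $\rho>\rho_1$, then some model in $\mM$ with exponential claims satisfies $V(x)<V_D(x)$ for all large $x$.
\end{proposition}

\begin{proof}
Take exponential claims with small mean $\eps$, so that $\lambda=\eps^{-2}$ and $c=\mu+\eps^{-1}$. Let $r_1>0>-r_2$ be the roots of $(1+\mu\eps)s^2+(\mu-\eps)s=1$. The optimal strategy is known to be the barrier at
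\[
b_\eps=\frac1{r_1+r_2}\ln\frac{r_2^2(1-\eps r_2)}{r_1^2(1+\eps r_1)};
\]
see Gerber \cite[Chapter 10]{G} or \cite[Section 3.3]{CY}. On $[0,b_\eps]$, $V$ is a linear combination of $e^{r_1x}$ and $e^{-r_2x}$ with $V'(b_\eps)=1$ and $V''(b_\eps)=0$; hence, $V(b_\eps)=\mu-\eps$. With $\Gamma=\gamma_1+\gamma_2$, we have
\[
r_1=\gamma_1+\eps\gamma_1^3/\Gamma+\mO(\eps^2),\qquad r_2=\gamma_2-\eps\gamma_2^3/\Gamma+\mO(\eps^2).
\]
Therefore, for $x\ge\max(b,b_\eps)$,
\[
V(x)-V_D(x)=b-b_\eps-\eps=\frac{\eps}{\Gamma^2}\Big(2(\gamma_1^2+\gamma_2^2)-b(\gamma_2^3-\gamma_1^3)\Big)+\mO(\eps^2).
\]
The coefficient of $\eps$ is negative exactly when $r=\gamma_2/\gamma_1$ exceeds $\bar r$. Because $\rho=(r-1)^2/(2r)$, this is the condition $\rho>\rho_1$.
\end{proof}

\begin{thm}\label{thm:low}
If $\rho\le1$, then
\[
\inf_{\mM}V(x)=V_D(x)\qquad\text{for all }x\ge0,
\]
and the infimum is not attained. If $\rho>\rho_1$, then $\inf_{\mM}V(x)<V_D(x)$ for all large $x$.
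\end{thm}

\begin{proof}
By Theorem 3.1 of \cite{CY}, the values of the models in $\mM$ with exponential claims converge uniformly to $V_D$ as the mean claim tends to $0$. Now, apply Propositions \ref{prop:low} and \ref{prop:lowfail}.
\end{proof}

\begin{remark}\label{rem:sub}
Suppose the claims are bounded by $y<b_D$. Because $V_D'''>0$ on $[0,b_D)$, Taylor's formula gives $\mL V_D<0$ on $(y,b_D)$, where also $V_D'>1$. Thus, $V_D$ is a strict {\rm super}solution there: away from ruin, claims hurt shareholders more than Brownian noise does. Near ruin, claims help them, because shareholders do not pay the deficit. Theorem {\rm\ref{thm:low}} says that the second effect prevails for every claim distribution when $\rho\le1$. \qed
\end{remark}

\subsection{Truncated exponential claims as the worst case when $\rho\ge\rho_2$}\label{sec:high}

Let $P(\ell)=e^\ell-1-\ell-\ell^2/2$. The function $P(\ell)/(1+\ell)^2$ is the product of $P(\ell)/\ell^2$ and $\ell^2/(1+\ell)^2$, so it increases strictly from $0$ to $\infty$. Hence, we may define $\ell$, $\kappa$, and $L$ by
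\begin{equation}\label{eq:ell}
\frac{(1+\ell)^2}{2P(\ell)}=\rho,\qquad \kappa=\frac{\mu}{\delta(1+\ell)},\qquad L=\ell\kappa=\frac\mu\delta-\kappa.
\end{equation}
Let $\bar\ell=1.841\ldots$ be the positive root of $(2-\ell)e^\ell=1$, and set
\[
\rho_2=\frac{(1+\bar\ell)^2}{2P(\bar\ell)}=2.282\ldots.
\]
Then, $\rho\ge\rho_2$ if and only if $(2-\ell)e^\ell\ge1$.

The {\it truncated exponential model} has $c=\delta\kappa e^\ell$ and $\lambda=\delta(e^\ell-1)$, and its claim distribution is the exponential law with mean $\kappa$ conditioned on $[0,L]$. We mark its functions with a star. In the proofs of this section, we choose units so that $\delta=\kappa=1$. Then, $L=\ell$, $\mu=1+\ell$, and $\sigma^2/2=P(\ell)$. On $[0,\ell]$,
\begin{equation}\label{eq:star}
\Lambda^*(x)=e^{\ell-x}-1,\qquad T^*(x)=\Lambda^*(x)-(\ell-x),
\end{equation}
and \eqref{eq:mom} shows that this model belongs to $\mM$.

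\begin{lemma}\label{lem:star}
In the truncated exponential model, $V^*(x)=x+\kappa$ for all $x\ge0$, and every barrier in $[0,L]$ is optimal.
\end{lemma}

\begin{proof}
For $v(x)=x+1$, equations \eqref{eq:L2} and \eqref{eq:star} give $\mL v(x)=\min(0,\ell-x)$. Thus, $V^*\le v$ by (F2), and $V^*\ge v$ by (F3). For $\xi\le\ell$, we have $\mL v=0$ on $[0,\xi]$ and $v'=1$ on $[\xi,\infty)$, so $v$ is the payoff of the barrier at $\xi$; see \cite[Section 3.3]{CY}.
\end{proof}

The next proof uses two weights in succession. The first gives a moment bound that we need in order to use the second.

\begin{proposition}\label{prop:high}
Suppose $\rho\ge\rho_2$. If a model in $\mM$ satisfies $V(L)\le\mu/\delta$, then it is the truncated exponential model.
\end{proposition}

\begin{proof}
The hypothesis says that $dH$ has mass at most $1$ on $[0,\ell]$. Also, \eqref{eq:mom} gives
\begin{equation}\label{eq:var}
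\int_0^\ell x\Lambda(x)\,dx\le P(\ell)=\int_0^\ell x\Lambda^*(x)\,dx.
\end{equation}
For $\alpha\in\{0,1/3\}$, apply Lemma \ref{lem:dual} with $\xi=\ell$ and
\[
m(x)=e^x-1-\alpha xe^x.
\]
Because $\ell<2$, we have $m'>0$ on $[0,\ell]$. With $M(x)=\int_0^xm$, we have $m(x)-M(x)=x-\alpha(e^x-1)$.

Suppose, for the moment, that $\phi$ is non-decreasing. Because $\phi(0)=-\int_0^\ell m(1+\Lambda)<0$, it follows that $\int\phi\,dH\ge\phi(0)H(\ell)\ge\phi(0)$. Consequently,
\begin{align}
0\ge\int_0^\ell m\,\mL V\,dx&\ge\int_0^\ell m(x)\big(\ell-x+T(x)-\Lambda(x)\big)\,dx\notag\\
&=M(\ell)T(\ell)-\int_0^\ell\big(x-\alpha(e^x-1)\big)\big(\Lambda(x)-\Lambda^*(x)\big)\,dx.\label{eq:chain}
\end{align}
For the equality, substitute $\ell-x=\Lambda^*-T^*$ and integrate $m(T-T^*)$ by parts.

To check monotonicity, differentiate the Lipschitz function \eqref{eq:phi} and use $c\ge\mu+\int_0^{\ell-t}\Lambda$. For almost every $t$,
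\begin{equation}\label{eq:dphi}
\phi'(t)\ge m(t)+\mu m'(t)-\int_0^{\ell-t}\big(m'(t+z)-m'(t)\big)\Lambda(z)\,dz.
\end{equation}

First, take $\alpha=1/3$, so that $m'(x)=(2-x)e^x/3$. For $t+z\le\ell$,
\[
\frac{m'(t+z)}{m'(t)}\le e^z\Big(1-\frac z2\Big)\le1+\frac z2.
\]
By \eqref{eq:var} and \eqref{eq:dphi}, $\phi'\ge m'\cdot(\mu-P(\ell)/2)$. This is positive because $P(\ell)=\mu^2/(2\rho)$, $\mu<3$, and $\rho>2$. Hence, \eqref{eq:chain} holds for $\alpha=1/3$. Together with \eqref{eq:var}, it implies
\begin{equation}\label{eq:exp}
\int_0^\ell(e^x-1)\Lambda(x)\,dx\le\int_0^\ell(e^x-1)\Lambda^*(x)\,dx=\mu+1-(2-\ell)e^\ell\le\mu.
\end{equation}

Second, take $\alpha=0$. By \eqref{eq:dphi} and \eqref{eq:exp}, $\phi'(t)\ge e^t-1$, so $\phi$ is strictly increasing and \eqref{eq:chain} holds. Its last line is now non-negative by \eqref{eq:var}, so every inequality that led to it is an equality. It follows that $T(\ell)=0$, that $dH$ restricted to $[0,\ell]$ is a unit atom at $0$, and that $\mL V=0$ almost everywhere on $(0,\ell)$. By \eqref{eq:L2}, $T'+T=x-\ell$ almost everywhere on that interval. This equation and $T(\ell)=0$ force $T=T^*$.
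\end{proof}

\begin{proposition}\label{prop:highfail}
If $\rho<\rho_2$, then there exist $\kappa'<\kappa$ and a model in $\mM$ such that $V(x)\le x+\kappa'$ for all $x\ge0$.
\end{proposition}

\begin{proof}
Let $m(x)=e^x-1$. For the truncated exponential model and $\xi=\ell$, formula \eqref{eq:phi} gives $\phi^*(t)=(1+t-\ell)e^{\ell+t}-e^t$. Its derivative at $0$ is $(2-\ell)e^\ell-1<0$. Choose a smooth probability density $f$, compactly supported in $(0,\ell)$, with $\int(\phi^*-\phi^*(0))f<0$. We build models for which
\[
v(x)=x+1-\eps+\eps\int_0^xf
\]
satisfies (F2).

Let $A=A_\eps$ solve
\begin{equation}\label{eq:volt}
\int_{[0,x]}A(x-t)\,dv(t)=1,\qquad x\ge0.
\end{equation}
This is a Volterra equation of the second kind with a smooth kernel. Its solution is smooth in $(\eps,x)$ for $|\eps|<1$, and $A_0(x)=e^{-x}$. By the implicit function theorem, for $(a,\eps)$ near $(\ell,0)$, there is a smooth function $\xi=\xi(a,\eps)$ such that
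\[
\xi-\frac{A(\xi)}{A'(\xi)}=1+a,\qquad \xi(a,0)=a.
\]
Define $T(x)=A(x)/|A'(\xi)|+x-1-a$ on $[0,\xi]$, and $T=0$ beyond $\xi$. Then, $T(\xi)=T'(\xi)=0$. After shrinking the neighborhood, we also have $T''>0$ on $[0,\xi]$, and $f$ is supported in $(0,\xi)$. Thus, $\Lambda=-T'$ and $c=1+a+T(0)$ define a model with drift $1+a$. Half of its variance, $s(a,\eps)=\int T$, is continuous, and $s(a,0)=P(a)$.

In this model, $c=A(0)/|A'(\xi)|$ and $1+\Lambda=-A'/|A'(\xi)|$ on $[0,\xi]$. Differentiating \eqref{eq:volt} and comparing with \eqref{eq:L1} shows that $\mL v=0$ on $[0,\xi]$. For $x\ge\xi$, equation \eqref{eq:L2} gives
\[
\mL v(x)=a-x-\eps\int\Lambda(x-t)f(t)\,dt.
\]
This expression vanishes at $\xi$, and it decreases in $x$ when $\eps$ is small, because $\Lambda$ is Lipschitz uniformly in $(a,\eps)$. By (F2), $V(x)\le v(x)\le x+1$ for small $\eps>0$.

It remains to match $\rho$. For $a=\ell$, identity \eqref{eq:dual} and $\int_0^\xi m(\Lambda-T)=\int_0^\xi x\Lambda$ give
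\[
s(\ell,\eps)=\int_0^\xi m(x)(\ell-x)\,dx+\eps\int\big(\phi-\phi(0)\big)f\,dt.
\]
The first term is largest when $\xi=\ell$, so it is at most $P(\ell)$. The second is negative for small $\eps>0$, because $\phi\to\phi^*$ uniformly on compact subsets of $[0,\ell)$. Therefore, $(1+a)^2/(2s(a,\eps))$ exceeds $\rho$ at $a=\ell$. At a fixed $a_1$ slightly above $\ell$, it is less than $\rho$ for small $\eps$. Hence, it equals $\rho$ for some $a\in(\ell,a_1)$. Rescaling money places the corresponding model in $\mM$, with $\kappa'=\mu/(\delta(1+a))<\kappa$.
\end{proof}

\begin{thm}\label{thm:high}
Let $\kappa$ and $L$ be given by \eqref{eq:ell}. If $\rho\ge\rho_2$, then
\[
\min_{\mM}V(x)=x+\kappa=x-L+\frac\mu\delta\qquad\text{for all }x\ge L,
\]
and, for each such $x$, the truncated exponential model is the only minimizer. If $\rho<\rho_2$, then that model is not a minimizer for any $x\ge0$.
\end{thm}

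\begin{proof}
If $\rho\ge\rho_2$, every other model has $V(L)>L+\kappa$ by Proposition \ref{prop:high}, and the inequality extends to $x\ge L$ because $V'\ge1$. The rest is Lemma \ref{lem:star} and Proposition \ref{prop:highfail}.
\end{proof}

\begin{remark}
Fix $\mu$ and $\sigma$, and let $\delta\to0$. Then, $\ell\sim(3/\rho)^{1/3}$, so
\[
L\sim\Big(\frac{3\mu\sigma^2}{\delta^2}\Big)^{1/3},\qquad\text{whereas}\qquad b_D\sim\frac{\sigma^2}{\mu}\ln\frac1\delta.
\]
For small $\delta$ and $x\ge L$, Theorem {\rm\ref{thm:high}} gives $\max_{\mM}\big(V_D(x)-V(x)\big)=L-b_D\sim L$. In the worst model, $Y/L$ converges in distribution to the uniform law on $[0,1]$. \qed
\end{remark}

\begin{example}
The Gamma example of {\rm\cite{AM}} and {\rm\cite{CY}} has $\mu=1.4$, $\sigma^2=60$, and $\delta=0.1$, so $\rho\approx0.327$ and $b_D\approx12.65$. Cohen and Young obtain $V_n\ge V_D-4.651/\sqrt n$. Theorem {\rm\ref{thm:low}} gives $V_n>V_D$ for every $n>0$. For $x\ge b_D$, the infimum and maximum of $V(x)-x$ over $\mM$ are approximately $1.35$ and $21.11$.

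Now, keep $\mu$ and $\sigma^2$, and let $\delta=0.005$. Then, $\rho\approx6.53$, $\ell\approx1.160$, $b_D\approx101.6$, and $L\approx150.4$. For $x\ge L$, the diffusion gives $V_D(x)-x\approx178.4$, while the minimum and maximum of $V(x)-x$ over $\mM$ are approximately $129.6$ and $290.3$.
\end{example}

Our results leave $\inf_{\mM}V(x)$ undetermined when $1<\rho<\rho_2$, and when $\rho\ge\rho_2$ and $0<x<L$. For $\rho_1<\rho<\rho_2$ and large $x$, they show that it lies strictly below the values of both the diffusion and the truncated exponential model. We expect that $V>V_D$ continues to hold for $1<\rho\le\rho_1$, but we have not proved this.

\appendix

\section{Proof of Lemma \ref{lem:key}}\label{app}

We use the units and notation of Section \ref{sec:low}. We have
\[
w'(t+z)=w''(t)w(z)+w'(t)\big(1+\bar w(z)\big),
\]
because both sides solve $y''=\mu y'+y$ in $z$ with the same initial data. Convexity of $w$ gives $\bar w(z)\le zw(z)/2$. Hence, $N_z(t)\le w(z)\big(w''+\frac z2w'\big)(t_z)$. After substituting $u=b-t$, it suffices to prove
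\[
J(z):=\int_0^b\Big(w''+\frac z2w'\Big)\big(b-\max(u,z)\big)\,\bar w(u)\,du<1.
\]
The barrier $b$ and all Taylor coefficients of $w$ are non-decreasing in $\mu\in(0,\sqrt2\,]$, and so is $J(z)$ for fixed $z$. Thus, we may assume $\mu=\sqrt2$. Then,
\[
\gamma_1=\frac{\sqrt6-\sqrt2}{2},\qquad \gamma_2=\frac{\sqrt6+\sqrt2}{2},\qquad b=\frac{2\ln(2+\sqrt3)}{\sqrt6}=1.0752\ldots.
\]

Let $J_i=\int_0^bw^{(i)}(b-u)\bar w(u)\,du$ for $i=1,2$. The convolution of $w$ with itself is
\[
h(x)=\tfrac16\big(x(e^{\gamma_2x}+e^{-\gamma_1x})-2w(x)\big),
\]
and integration by parts gives
\begin{align*}
J_1&=h(b)=\tfrac16e^{b/\sqrt2}\big(4b-2\sqrt2\big)=0.5250\ldots,\\
J_2&=h'(b)-\bar w(b)=1-\tfrac16e^{b/\sqrt2}\big(8-5\sqrt2\,b\big)=0.8586\ldots.
\end{align*}
Because $w'$ is increasing,
\[
J(z)\le J_2+\frac z2J_1-\int_0^z\big(w''(b-u)-w''(b-z)\big)\bar w(u)\,du.
\]
By Fubini's theorem, the last integral equals $\int_0^zw'''(b-s)\int_0^s\bar w(u)\,du\,ds$. The Taylor series of $w$ shows that $\int_0^s\bar w\ge s^3/6$ and, for $0\le s\le b$,
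\[
w'''(b-s)\ge3+4\sqrt2\,(b-s)\ge9-5.6s>0.
\]
Therefore, that integral is at least
\[
Q(z)=\int_0^z(9-5.6s)\frac{s^3}{6}\,ds=\frac38z^4-\frac{14}{75}z^5.
\]
The polynomial $Q$ is non-negative and convex on $[0,1.2]$, with $Q(0.7)=0.05866\ldots$ and $Q'(0.7)=0.29040\ldots$. Its tangent at $0.7$ is positive at $z=1/2$, so $Q(z)\ge0.29(z-\frac12)_+$. We conclude that
\[
J(z)\le0.86+0.265z-0.29\big(z-\tfrac12\big)_+\le0.9925<1. \eqno\square
\]

\end{document}
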